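# How Much of the Pricing Kernel Can Be Learned?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

With $N$ factors and $T$ months of data, the efficient portfolio cannot in general be recovered. We construct a rule that recovers all that can be learned about it. Returns are i.i.d. normal with a bounded maximum Sharpe ratio and arbitrary unknown correlations. Suppose the kernel weights are exchangeable given the second moments, mild scale bounds hold, and $\log(NT)/T\to0$. Averaged over the weights and over time, the rule then prices every strategy built from past returns, even by an investor who knows the second moments and the distribution of the weights, whether sparse or dense. Its shortfall in $\log(1+\mathrm{SR}^2)$ is asymptotically $2/T$ times the mutual information between the kernel and the data. Without exchangeability, its expected shortfall from the best $k$-factor model is at most $(2+o(1))k\log(N/k)/T$ when $N/k\to\infty$ and $k\log(N/k)\gg\log T$, and the constant 2 is optimal. The rule takes exponential time.

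***JEL classification***: G11; G12; C11; C58

***Keywords***: Pricing kernel, Factor zoo, Sharpe ratio, Empirical Bayes, Mutual information

## 1 Introduction

Hundreds of return factors have been proposed, and Cochrane (2011) asks how many of them are needed. The question concerns the weights of the mean-variance efficient portfolio, which determines the pricing kernel (Hansen and Jagannathan, 1991). Luo, Zhou, and Zhou (2024, hereafter LZZ) estimate these weights by a LASSO regression of a constant on factor returns. Their portfolio is asymptotically efficient when the true weights have a bounded $\ell_1$-norm and $\log(N)/T\to0$, and they place no restriction on correlations.

Their evidence points to a harder regime. About $k=40$ of $N=174$ factors matter, and the estimation window is $T=120$ months, so $2k\log(N/k)/T$ is close to one. In such a regime one cannot count on any estimate being efficient. The useful questions are then how much can be learned, and whether learning it requires knowing in advance that the kernel is sparse or dense.

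In this paper, we answer both questions for i.i.d. normal returns with a bounded maximum Sharpe ratio. Our rule, the Shortlist Efficient Portfolio (SEP), draws a short list of candidate portfolios on the basis of their track records. It then runs the regression of LZZ on that list without a penalty.

Our first contribution is to show that one rule serves for sparse and dense kernels alike. Fix the second-moment matrix of returns and let the kernel weights be exchangeable. For example, take any list of weights and assign it to the factors at random. Under mild scale bounds and $\log(NT)/T\to0$, no strategy based on past returns earns a non-negligible alpha against SEP, on average over the weights and over time. This includes the strategies of an investor who knows the second-moment matrix and the list. SEP knows neither. It may be far from the true kernel, yet it acts as a kernel for every strategy that can be formed from the data.

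Our second contribution is a formula for what is lost. In the same setting, the smallest attainable average shortfall in $\log(1+\mathrm{SR}^2)$ is $2/T$ times the mutual information between the kernel weights and the returns, up to a vanishing error.

Our third contribution is an exact worst-case law that needs no exchangeability. Let $h=2k\log(N/k)/T$ be bounded, and let $k$, $N/k$, and $k\log(N/k)/\log T$ diverge. In every market, SEP comes within $(1+o(1))h$ of the best $k$-factor model in expected $\log(1+\mathrm{SR}^2)$, and no rule can guarantee more. Not knowing which factors matter thus divides $1+\mathrm{SR}^2$ by $e^{h}$, down to a floor of one. If $h\to h_0>1$, there are markets in which the whole LASSO path has $\mathrm{SR}^2<1/(h_0-1)$ with probability tending to one, however large the true Sharpe ratio.

Four strands of literature bear on these results. The first estimates efficient portfolios by regression (Britten-Jones, 1999; Ao, Li, and Zheng, 2019; LZZ). Its high-dimensional theorems cover cases in which estimation risk vanishes. We use the constant response of LZZ in a further way, as the basis of an exact likelihood ratio.

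The second strand studies limits to learning in asset pricing. Kozak, Nagel, and Santosh (2020) and Bryzgalova, Huang, and Julliard (2023) estimate kernels under particular priors, and Didisheim, Ke, Kelly, and Malamud (2024) derive the limiting performance of ridge estimators. The closest work is Da, Nagel, and Xiu (2024). They find the best feasible Sharpe ratio for independent alphas and essentially uncorrelated residuals, and attain it by empirical Bayes. In our setting correlations are arbitrary and unknown, so the problem does not separate across assets.

The third strand is compound decision theory (Robbins, 1951). For independent normal means, Jiang and Zhang (2009) match an oracle who knows the empirical distribution of the parameters. Mukherjee, Sen, and Sen (2023) and Fan, Guan, Shen, and Wu (2023) estimate a prior in linear regression under conditions on the design. We know of no earlier rule that matches the oracle for arbitrary correlations when $N$ exceeds $T$.

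The fourth strand is information theory. Reeves and Pfister (2016, Theorem 2) link information increments to the logarithm of the Bayes error for i.i.d. coefficients and independent regressors. Our formula is a portfolio counterpart for correlated factors and an unknown prior. Verzelen (2012) finds exponential growth of the minimax risk in $k\log(N/k)/T$, with unspecified constants. For independent regressors, Guo, Ghosh, Weng, and Maleki (2024) obtain the constant 2 when $h\to0$, and Reeves, Xu, and Zadik (2019) find a sharp recovery threshold for binary coefficients at high signal-to-noise ratios. Our lower bound follows the strategy of the last paper and uses the block construction of Joseph and Barron (2012). Our upper bounds start from sequential mixtures (Yang and Barron, 1999; Catoni, 2004) with tempered weights (Grünwald and van Ommen, 2017). Such mixtures yield a predictive density, which cannot be traded. The main new step converts the density into a portfolio with no first-order loss.

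Section 2 develops the rule and the main theorem. Section 3 compares the rule with the best factor model and with the LASSO. Section 4 concludes. The appendices contain the proofs.

## 2 Methodology

This section defines the performance measures, interprets the regression as a likelihood ratio, describes SEP, and states the main theorem.

### 2.1 Regression Representation and Performance Measures

The excess returns $r_1,r_2,\ldots\in\mathbb R^N$ are i.i.d. $N(\mu,\Sigma)$, with $\Sigma$ positive definite. Write

$$G=\Sigma+\mu\mu',\qquad \omega=G^{-1}\mu,\qquad \zeta=\mu'\Sigma^{-1}\mu,\qquad \|w\|_G^2=w'Gw .$$

The pair $(G,\omega)$ determines the market, and $\|\omega\|_G^2=\zeta/(1+\zeta)$. With risk aversion normalized to one, the loss of LZZ is

$$D(w)=\mathbb E(1-w'r)^2 .$$

Its minimizer is $\omega$, and $1-\omega'r$ is the pricing kernel up to scale.

For a linear space $V$ of portfolios, let $w_V$ minimize $D$ on $V$, and let $\zeta_V$ be the largest squared Sharpe ratio in $V$. Then $D_V\equiv D(w_V)=1/(1+\zeta_V)$, and $D(v)=D_V+\|v-w_V\|_G^2$ for $v\in V$. Define

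$$\ell(V)=\log(1+\zeta_V),\qquad \ell^\star=\log(1+\zeta),\qquad u(w)=-\log D(w).$$

We write $\ell(w)$, $\ell(w,v)$, and $\ell(S)$ when $V$ is spanned by one portfolio, two portfolios, or a set $S$ of factors. Thus

$$u(w)\le \ell(w)=\log\big(1+\mathrm{SR}(w)^2\big).$$

A lower bound on $u$ controls the sign and leverage of a portfolio as well as its Sharpe ratio. These quantities are always evaluated at the true moments, so they measure out-of-sample performance.

To measure how well $\hat w$ prices another portfolio $w$, define

$$\Gamma(w\mid\hat w)=\ell(\hat w,w)-u(\hat w)\ \ge 0 .$$

The squared appraisal ratio of $w$ against $\hat w$ is $e^{\ell(\hat w,w)}-e^{\ell(\hat w)}$, which is at most $(1+\zeta)\Gamma(w\mid\hat w)$. Minimizing $D(\hat w+aw)$ over $a$ shows that $\Gamma$ also bounds the normalized pricing error:

$$\frac{\big(\mathbb E[(1-\hat w'r)\,w'r]\big)^2}{\mathbb E(1-\hat w'r)^2\;\mathbb E(w'r)^2}\le\Gamma(w\mid\hat w).$$

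### 2.2 Likelihood Interpretation of the Regression

For a portfolio $v$ and a scale $s>0$, define the score

$$f(v,s;r)=s^{-1/2}\exp\left\{-\frac{(1-v'r)^2}{2s}\right\}.$$

**Proposition 1.** *Let $r\sim P=N(\mu,\Sigma)$, and let $Q=N(0,G)$.*

*(a) We have $dP/dQ=e^{1/2}f(\omega,D(\omega);r)$ and $\mathrm{KL}(P\|Q)=\ell^\star/2$.*

*(b) Let $V$ be a linear space of portfolios, let $v$ be any portfolio, and put $\Delta=\ell(V+\mathbb Rv)-\ell(V)$. For all $s>0$ and $0<\eta<1$,*

$$\mathbb E\left[\left(\frac{f(v,s;r)}{f(w_V,D_V;r)}\right)^{\eta}\right]\le\left(1+\frac{e^{\Delta}-1}{1-\eta}\right)^{\eta/2}.\tag{1}$$

Part (a) says that the score of the true kernel is the likelihood ratio against a market with the same second moments and no risk premia. In part (b), $e^\Delta-1$ is the population version of the statistic of Gibbons, Ross, and Shanken (1989). A candidate can outscore the efficient portfolio of $V$ only to the extent that it has an alpha against $V$. The bound can be averaged over candidates. So if a mixture of candidates predicts well, either $V$ is already good or a random draw from the mixture improves it.

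### 2.3 The Shortlist Efficient Portfolio

The inputs are a horizon $T\ge2$, a bound $M$ on $\zeta$, a tolerance $\epsilon\in(0,1/8]$, and a partition of the factors into $g$ groups. One may take $g=1$, or use the six characteristic groups of LZZ with the market as a seventh. Set

$$m=\lceil\epsilon T\rceil,\qquad \eta=1-\epsilon,\qquad L=(1+M)/\epsilon^2 .$$

**Candidates.** A candidate $\theta$ consists of a portfolio $v_{\theta,t}$ for each month $t>m$ and a scale $s_\theta$. Under the prior $\pi$, the scale is uniform on $\{1/T,2/T,\ldots,1\}$. Independently, the portfolio is of one of two equally likely types.

1. *Factor models.* Draw a size uniformly from $\{0,\ldots,\min(N,\lfloor m/16\rfloor)\}$, and then a set $S$ of that size uniformly. The portfolio $v_{\theta,t}$ is the OLS regression of 1 on the factors in $S$ over months $1,\ldots,t-1$.
2. *Weight profiles.* Draw a vector uniformly from the finite set $\mathcal C$ of Lemma 3 in the appendix, which approximates all sorted lists of weights. Permute it uniformly at random within each group, and hold the result in every month.

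**Shortlist.** The list is empty through month $m$. At the start of each month $t>m$, form the probabilities

$$\nu_t(\theta)\propto\pi(\theta)\prod_{i=m+1}^{t-1}f(v_{\theta,i},s_\theta;r_i)^\eta .$$

With probability $L/(L+t-m)$, draw $\theta$ from $\nu_t$ and add $v_{\theta,t}$ to the list. Let $V_t$ be the span of the list after this step, with $V_t=\{0\}$ for $t\le m$.

**Portfolio.** At the end of month $t$, SEP is

$$\hat w_t=\arg\min_{w\in V_{t-m}}\ \sum_{i=t-m+1}^{t}(1-w'r_i)^2 .$$

We set $\hat w_t=0$ if $t\le 2m$ or $\dim V_{t-m}>m/16$.

### 2.4 Pricing Every Feasible Strategy

A *rival* knows $G$ and the distribution of $\omega$. She may also observe a private signal $Z$ that is independent of the returns given $\omega$. At each date $t$ she uses $Z$ and $r_1,\ldots,r_t$ to propose a nonempty menu $\mathcal W_t$ of at most $NT$ portfolios. We write $I(\cdot\,;\cdot)$ for mutual information in nats.

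**Theorem 1.** *Suppose that $\omega$ has distribution $\Pi$ and that the following hold.*

**A1**: *Given $\omega$, returns are i.i.d. normal with mean $G\omega$ and second-moment matrix $G$, where $G$ is fixed and positive definite.*

**A2**: *$\zeta\le M$ almost surely.*

**A3**: *$\Pi\le B\,\Pi_0$ for a constant $B$ and a distribution $\Pi_0$ that is invariant under permutations within groups and satisfies $\int\|\omega\|_G^2\,d\Pi_0\le B$.*

**A4**: *$\max_jG_{jj}\le T$, and $\max_j|\omega_j|\le T$ almost surely.*

**A5**: *$g\log(NT)/T\le\epsilon^4$.*

*Then there is a constant $C$, depending only on $M$ and $B$, with the following properties.*

*(a) For every rival,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\max_{w\in\mathcal W_t}\Gamma(w\mid\hat w_t)\le\frac2T\,I(\omega;Z)+C\epsilon .\tag{2}$$

*(b) The average shortfall of SEP from the true efficient portfolio satisfies*

$$\left|\frac1T\sum_{t=0}^{T-1}\mathbb E\log\frac{1+\zeta}{1+\mathrm{SR}(\hat w_t)^2}-\frac2T\,I(\omega;r_1,\ldots,r_T)\right|\le C\epsilon .\tag{3}$$

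*(c) If $0\le t<t'\le T$ and $w_t$ is any portfolio computed from $G$, $\Pi$, and $r_1,\ldots,r_t$, then*

$$\mathbb E\,u(\hat w_{t'})\ge\mathbb E\,\ell(w_t)-\frac{C\epsilon T}{t'-t}.$$

We comment first on the assumptions. Assumptions A1 and A2 are the normality and bounded Sharpe ratio of LZZ. For fixed $g$, A5 allows $\epsilon\to0$ under their condition $\log(N)/T\to0$, with an error of order $(\log(NT)/T)^{1/4}$. Assumption A4 only limits the units of measurement. The correlations in $G$ are unrestricted.

Assumption A3 takes the place of their $\ell_1$ bound. Take any $G$ and any exchangeable $\Pi_0$ with $\int\|\omega\|_G^2\,d\Pi_0\le\rho<M/(1+M)$, and condition it on A2. By Markov's inequality, the result satisfies A3 with $B=1/(1-\rho(1+M)/M)$. This covers Gaussian weights, spike-and-slab weights, and any fixed list of weights in random order. The second-moment matrix, not the covariance matrix, is held fixed as $\omega$ varies.

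Part (a) is the main conclusion. A rival without a private signal may list every individual factor, a grid of LASSO and ridge portfolios, and her exact Bayes portfolio. Even the most mispriced item, chosen with knowledge of the true market, has a vanishing average pricing error under $1-\hat w_t'r$. A rival who is told which $k$ factors are the most important gains at most a further $(2/T)\log\binom Nk$. This term parallels the bound of Barron and Cover (1988) for the growth rate of wealth.

Parts (a) and (b) together identify the limit to learning. Part (c) removes the time average: with $\sqrt\epsilon\,T$ further months, SEP matches any rival without a private signal up to $O(\sqrt\epsilon)$. The shortfall in (3) need not vanish. Relabeling the factors at random in the markets used for Theorem 2(b) below gives exchangeable examples in which it stays bounded away from zero.

## 3 Benchmark Strategies

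We now drop A3–A5 and consider a fixed market.

### 3.1 The Best Factor Model

**Theorem 2.** *Let returns be i.i.d. normal.*

*(a) For every $(\mu,\Sigma)$ with $\zeta\le M$ and every set $S$ of factors,*

$$\mathbb E\,u(\hat w_T)\ge\ell(S)-\frac{2\log\binom N{|S|}}{(1-4\epsilon)T}-C\,\frac{|S|+\log T}{\epsilon^3T},\tag{4}$$

*where $C$ depends only on $M$.*

*(b) Fix $\zeta>0$. Let $\mathcal M_k$ be the set of markets with maximum squared Sharpe ratio $\zeta$ and at most $k$ nonzero kernel weights. Suppose that $T$, $k$, $N/k$, and $k\log(N/k)/\log T$ tend to infinity, while $h=2k\log(N/k)/T$ stays bounded. Then*

$$\inf_{w_T}\ \sup_{\mathcal M_k}\ \mathbb E\log\frac{1+\zeta}{1+\mathrm{SR}(w_T)^2}=(1+o(1))\min\{h,\ \log(1+\zeta)\},\tag{5}$$

*where the infimum is over all rules, possibly randomized, that use $T$ observations. SEP attains this value for a suitable $\epsilon\to0$. The lower bound holds even if $G=I$ is known.*

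Inequality (4) does not assume that any small model is correct, and it involves no eigenvalue or norm condition. Equation (5) shows that its constant 2 cannot be lowered. When $h$ is small, the worst-case loss in squared Sharpe ratio is about $(1+\zeta)h$. When $h\ge\log(1+\zeta)$, no rule can guarantee a Sharpe ratio bounded away from zero.

### 3.2 The LASSO Portfolio

The LASSO path consists of the $\ell_1$-penalized regressions of 1 on all factors, for every positive penalty, together with the least squares solutions of minimum $\ell_1$-norm. LZZ select their portfolio from this path.

**Proposition 2.** *Fix $\zeta>0$. Let returns be i.i.d. normal with $G=I$, and let $\omega$ have $k$ equal nonzero entries. Suppose that $T\to\infty$, $N/k\to\infty$, and $h\to h_0\in(1,\infty)$. With probability tending to one, every portfolio on the LASSO path has $\mathrm{SR}^2<1/(h_0-1)$.*

In the same markets, (4) gives $\mathbb E\,\ell(\hat w_T)\ge\log(1+\zeta)-h_0-o(1)$ when $\epsilon\to0$ slowly. The advantage of SEP over the best-tuned LASSO is therefore unbounded as $\zeta$ grows. These markets lie outside the assumptions of the consistency theorem of LZZ, so there is no conflict with it.

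## 4 Conclusion

The true pricing kernel may be out of reach while a kernel for all feasible strategies is not. Under the assumptions of Theorem 1, SEP finds such a kernel without knowing the correlations or the degree of sparsity, and its shortfall is a mutual information. Under those of Theorem 2(b), the worst-case cost of not knowing which $k$ factors matter is $2k\log(N/k)/T$ in $\log(1+\mathrm{SR}^2)$, until the Sharpe ratio is exhausted.

The results have limits. They concern pricing and performance, and do not identify the set of nonzero weights. They rely on independent normal returns and ignore trading costs. The error bounds are not informative at $T=120$, and we do not claim that the exponent $1/4$ is optimal. SEP also sums over exponentially many candidates. How much of its performance a fast rule can attain is left open.

## Appendices

### A.1 Proof of Proposition 1

Let $y\sim N(0,1)$ and $z\sim N(0,I)$ be independent, and put $x=\mu y+\Sigma^{1/2}z$. Then $(y,x)$ is centered normal with the same second moments as $(1,r)$. The law of $x$ is $Q$, and its law given $y=1$ is $P$.

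(a) Given $x$, the variable $y$ is $N(\omega'x,D(\omega))$. By Bayes' formula, $dP/dQ$ is this density at 1 divided by the standard normal density at 1, which is the stated expression. Its expected logarithm under $P$ is $\tfrac12-\tfrac12\log D(\omega)-\tfrac12=\ell^\star/2$.

(b) Let $\Psi$ be a quadratic form with $\mathbb Ee^{\Psi(y,x)}<\infty$. Integrating out $z$ gives $\mathbb E[e^{\Psi(y,x)}\mid y]=Ae^{\kappa y^2}$ for constants $A$ and $\kappa$. By Jensen's inequality,

$$\mathbb Ee^{\Psi(1,r)}=Ae^\kappa\le A\,\mathbb Ee^{\kappa y^2}=\mathbb Ee^{\Psi(y,x)} .$$

Put $q=s/D_V$ and $U=(y-w_V'x)/\sqrt{D_V}$. Write $(y-v'x)/\sqrt{D_V}=cU+\tau\tilde U$, where $U$ and $\tilde U$ are independent standard normals. The last display and a two-dimensional Gaussian integral give

$$
\begin{aligned}
\mathbb E\left[\left(\frac{f(v,s;r)}{f(w_V,D_V;r)}\right)^{\eta}\right]
&\le q^{-\eta/2}\,\mathbb E\exp\left\{\frac\eta2U^2-\frac{\eta}{2q}(cU+\tau\tilde U)^2\right\}\\
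&=q^{-\eta/2}\left[1-\eta+\eta\,\frac{c^2+(1-\eta)\tau^2}{q}\right]^{-1/2}.
\end{aligned}\tag{A.1}
$$

Since $1-\eta+\eta a\ge a^\eta$ for $a\ge0$, this is at most $[c^2+(1-\eta)\tau^2]^{-\eta/2}$.

Every portfolio $(1-a)w_V+av$ lies in $V+\mathbb Rv$. Hence $(1-a(1-c))^2+a^2\tau^2\ge e^{-\Delta}$ for all real $a$. Minimizing over $a$ yields $(1-c)^2\le(e^\Delta-1)\tau^2$. By the Cauchy–Schwarz inequality,

$$1\le\left(|c|+\sqrt{e^\Delta-1}\,|\tau|\right)^2\le\left(1+\frac{e^\Delta-1}{1-\eta}\right)\left(c^2+(1-\eta)\tau^2\right).$$

This proves (1). □

### A.2 Proof of Theorem 1

#### A.2.1 Notation

The constant $C$ may change from line to line. It depends only on $M$, and on $B$ where A3 is used. Let $P_\omega$ be the law of one return vector given $\omega$. Put $R_t=(r_1,\ldots,r_t)$ and $I_t=I(\omega;R_t)$. The draws of SEP are generated by a random sequence $\xi$ that is independent of everything else.

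We use the chain rule, the data processing inequality, and the following standard identity. For any reference law $Q_X$, which may depend on $Y$,

$$\mathbb E\,\mathrm{KL}(P_{X\mid\omega,Y}\|Q_X)=I(\omega;X\mid Y)+\mathbb E\,\mathrm{KL}(P_{X\mid Y}\|Q_X).\tag{A.2}$$

With Proposition 1(a), this shows that each new return carries at most $\frac12\log(1+M)$ nats about $\omega$.

If $v\in V$ and $s=\lceil TD_V\rceil/T$, then $1/(1+M)\le D_V\le s\le D_V+1/T$. Therefore

$$1+2\,\mathbb E\log f(v,s;r)=1-\log s-\frac{D(v)}s\ge\ell(V)-(1+M)\left(\frac1T+\|v-w_V\|_G^2\right).\tag{A.3}$$

#### A.2.2 Lemmas

The first two lemmas concern a fixed market with $\zeta\le M$.

**Lemma 1.** *Let $V$ be a fixed space of dimension $d$, and let $\hat v$ be the OLS regression of 1 on $V$ from $n\ge16d$ observations. Then $\mathbb E\|\hat v-w_V\|_G^2\le Cd/n$. Consequently, for $0\le t\le T$,*

$$\mathbb E\,u(\hat w_t)\ge\mathbb E\,\ell(V_{t-m})-\frac{C\log T}{\epsilon^3T}.\tag{A.4}$$

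*Proof.* Assume $d\ge1$, and work in a $G$-orthonormal basis of $V$. Then $\hat v-w_V=\hat G^{-1}\hat b$, where $\hat G$ is the sample second-moment matrix and $\hat b=n^{-1}\sum_i(1-w_V'r_i)r_i$. Each coordinate of $\hat b$ averages centered i.i.d. variables with bounded fourth moments, so $\mathbb E\|\hat b\|^4\le Cd^2/n^2$.

In this basis the covariance matrix is at least $I/(1+M)$, and $\hat G$ dominates the sample covariance matrix. Thus $\|\hat G^{-1}\|\le(1+M)\,n\|\Xi^\dagger\|^2$, where $\Xi^\dagger$ is the pseudoinverse of a $d\times(n-1)$ standard Gaussian matrix. Proposition 10.4 of Halko, Martinsson, and Tropp (2011) states that, for $n-d\ge5$ and $a\ge1$,

$$\mathbb P\left(\|\Xi^\dagger\|\ge\frac{e\sqrt{n-1}}{n-d}\,a\right)\le a^{-(n-d)} .$$

Since $n-d\ge15n/16\ge15$, we get $\mathbb E\|\hat G^{-1}\|^4\le C$. The Cauchy–Schwarz inequality gives the first claim.

The space $V_{t-m}$ is independent of the window used for $\hat w_t$. Also $u(v)\ge\ell(V)-(1+M)\|v-w_V\|_G^2$ for $v\in V$. Hence

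$$\mathbb E[u(\hat w_t)\mid V_{t-m}]\ge\ell(V_{t-m})-C\dim(V_{t-m})/m .$$

This remains true when $\dim V_{t-m}>m/16$, because $u(0)=0$ and $\ell\le\log(1+M)$. Finally, $\mathbb E\dim V_{t-m}\le\sum_{j=1}^TL/(L+j)\le L\log T$. □

**Lemma 2.** *Let*

$$W_t=\sum_\theta\pi(\theta)\prod_{i=m+1}^tf(v_{\theta,i},s_\theta;r_i)^\eta,\qquad\lambda_j=\mathbb E\,\ell(V_{m+j}).$$

*For every $n\ge1$,*

$$n+\frac2\eta\,\mathbb E\log W_{m+n}\le\min\left\{(L+n)\lambda_n,\ \ \sum_{j=0}^{n-1}\lambda_j+\epsilon(L+n)\log(1+M)\right\}.\tag{A.5}$$

*Proof.* Let $t=m+j$ with $j\ge1$, and condition on all returns and draws through month $t-1$. This fixes $V=V_{t-1}$, $\nu_t$, and every $v_{\theta,t}$. Put $\Delta_\theta=\ell(V+\mathbb Rv_{\theta,t})-\ell(V)$.

Since $\Delta_\theta\le\log(1+M)$, we have $(e^{\Delta_\theta}-1)/\epsilon\le\epsilon L\Delta_\theta$. The right side of (1) is therefore at most $1+\frac\eta2\epsilon L\Delta_\theta$. Write

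$$\frac{W_t}{W_{t-1}}=f(w_V,D_V;r_t)^\eta\sum_\theta\nu_t(\theta)\left(\frac{f(v_{\theta,t},s_\theta;r_t)}{f(w_V,D_V;r_t)}\right)^\eta .$$

The first factor has expected logarithm $\frac\eta2(\ell(V)-1)$. Applying Jensen's inequality to the second gives, conditionally,

$$1+\frac2\eta\,\mathbb E\log\frac{W_t}{W_{t-1}}\le\ell(V_{t-1})+\epsilon L\sum_\theta\nu_t(\theta)\Delta_\theta .$$

By the construction of the shortlist, the conditional mean of $\ell(V_t)-\ell(V_{t-1})$ is $\frac L{L+j}\sum_\theta\nu_t(\theta)\Delta_\theta$. Taking expectations and summing, with $W_m=1$, we obtain

$$n+\frac2\eta\,\mathbb E\log W_{m+n}\le\sum_{j=1}^n\big[\lambda_{j-1}+\epsilon(L+j)(\lambda_j-\lambda_{j-1})\big].$$

The sequence $\lambda_j$ is nondecreasing, starts at zero, and is at most $\log(1+M)$. This gives the second bound. For the first, replace $\epsilon$ by 1. The summand becomes $(L+j)\lambda_j-(L+j-1)\lambda_{j-1}$, which telescopes. □

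**Lemma 3.** *There is a finite set $\mathcal C\subset\mathbb R^N$, depending only on $T$, $\epsilon$, and the groups, with $\log|\mathcal C|\le Cg\epsilon^{-2}\log(NT)$ and the following property. Let $\sigma$ be a uniform random permutation within groups. For each $a\in[-T,T]^N$ that is nonincreasing within groups, some $\tilde a\in\mathcal C$ satisfies*

$$\mathbb E\|\sigma(a-\tilde a)\|_G^2\le8\epsilon\,\mathbb E\|\sigma a\|_G^2+8/T^2$$

*for every $G$ with $\max_jG_{jj}\le T$.*

*Proof.* We use the geometric bins of Birgé (1987). Call the integers $\lceil(1+\epsilon)^i\rceil$, $i\ge0$, breakpoints. Let $v\in\mathbb R^n$ be nonnegative and nonincreasing, and extend it by zeros. Let $\tilde v_j$ be the value of $v$ at the first breakpoint that is at least $j$.

For each integer $p\ge1$ there is a breakpoint in $[p/(1+\epsilon),p]$. Hence $\#\{j:\tilde v_j^2>x\}\ge\#\{j:v_j^2>x\}/(1+\epsilon)$ for all $x>0$. Integrating over $x$ and using $0\le\tilde v\le v$ gives

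$$\|v-\tilde v\|^2\le\|v\|^2-\|\tilde v\|^2\le\epsilon\|v\|^2 .$$

Apply this to the positive part and the reversed negative part of a nonincreasing unit vector. That vector then lies within $\sqrt\epsilon$ of the unit ball of a fixed subspace of dimension at most $C\log(2n)/\epsilon$. Take a $\sqrt\epsilon$-net of this ball and subtract from each point its coordinate mean. The resulting set $\mathcal N_n$ consists of centered vectors of norm at most one, and $\log|\mathcal N_n|\le C\epsilon^{-2}\log(2n)$. It approximates every centered nonincreasing unit vector within $2\sqrt\epsilon$.

Let $\mathcal C$ contain all vectors whose block on each group, of size $n$ say, is $\alpha\mathbf 1+\beta e$. Here $e\in\mathcal N_n$, and $\alpha$ and $\beta$ are multiples of $(NT)^{-2}$ in $[-NT,NT]$. The bound on $|\mathcal C|$ follows.

Write block $i$ of $a$ as $\bar a_i\mathbf 1+z_i$ with $z_i$ centered. Choose $e_i\in\mathcal N_{n_i}$ with $\big\|z_i-\|z_i\|e_i\big\|\le2\sqrt\epsilon\,\|z_i\|$, and let $a^\circ$ have blocks $\bar a_i\mathbf 1+\|z_i\|e_i$.

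The vectors $\sigma z_i$ are independent with mean zero. Their second moments are $\|z_i\|^2H_i/(n_i-1)$, where $H_i$ is the centering projection of group $i$. Singleton groups have $z_i=0$ and are omitted. With $\bar a$ denoting the vector with blocks $\bar a_i\mathbf 1$,

$$\mathbb E\|\sigma a\|_G^2=\|\bar a\|_G^2+\sum_i\frac{\operatorname{tr}(GH_i)}{n_i-1}\|z_i\|^2 .$$

The same formula for $a-a^\circ$ gives $\mathbb E\|\sigma(a-a^\circ)\|_G^2\le4\epsilon\,\mathbb E\|\sigma a\|_G^2$. Rounding $\bar a_i$ and $\|z_i\|$ yields $\tilde a\in\mathcal C$ with

$$\|\sigma(a^\circ-\tilde a)\|_G\le\sqrt T\,\|a^\circ-\tilde a\|_1\le2/T.$$

Combining the two bounds proves the lemma. □

**Lemma 4.** *Assume A1 and A2. Let $R$ consist of $m$ returns that are i.i.d. $P_\omega$ given $(\omega,Y)$. If $V$ is a space of dimension at most two determined by $Y$, then*

$$\mathbb E\,\ell(V)\le\mathbb E\,\ell^\star-\frac2m\,I(\omega;R\mid Y)+\frac{C\log(2m)}m .$$

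*Proof.* Let $X$ collect the $m$ returns on a $G$-orthonormal basis of $V$. Under $Q^{\otimes m}$ its law $Q_X$ is standard normal. Apply Proposition 1(a) and (A.2) to $X$ and to $R$. By data processing,

$$
\begin{aligned}
\frac m2\,\mathbb E\,\ell(V)-I(\omega;X\mid Y)&=\mathbb E\,\mathrm{KL}(P_{X\mid Y}\|Q_X)\\
&\le\mathbb E\,\mathrm{KL}(P_{R\mid Y}\|Q^{\otimes m})=\frac m2\,\mathbb E\,\ell^\star-I(\omega;R\mid Y).
\end{aligned}
$$

It remains to bound $I(\omega;X\mid Y)$. Given $(\omega,Y)$, the rows of $X$ are i.i.d. $N(b,I-bb')$ for some $b$ in the ball $\|b\|^2\le M/(1+M)$. Put $d_b=1-\|b\|^2$. By Proposition 1(a), the divergence between the laws indexed by $b$ and $\tilde b$ in this ball is

$$\frac12\left[\log\frac{d_{\tilde b}}{d_b}+\frac{d_b+\|b-\tilde b\|^2}{d_{\tilde b}}-1\right]\le C\|b-\tilde b\|^2 .$$

The ball has an $m^{-1/2}$-net of at most $9m$ points. Use the uniform mixture of their $m$-fold product laws as the reference law in (A.2). This gives $I(\omega;X\mid Y)\le\log(9m)+C$. □

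#### A.2.3 Proof of Theorem 1

By A5, we have $\epsilon T\ge2$ and $g\log(NT)/(\epsilon^3T)\le\epsilon$. Put $n=T-2m$, so that $n\ge(1-3\epsilon)T$. The proof has three parts.

**(1) A lower bound for SEP.** Under $\Pi_0$, write $\omega=\sigma a$, where $a$ is sorted within groups and $\sigma$ is uniform and independent of $a$. Reweight the law of $(a,\sigma)$ by $(d\Pi/d\Pi_0)(\sigma a)\le B$. Then $\omega$ has law $\Pi$.

Let $\Theta$ be the weight-profile candidate indexed by $(\tilde a,\sigma)$, with $\tilde a$ from Lemma 3 and scale $\lceil TD(\omega)\rceil/T$. Its portfolio is $v_\Theta=\sigma\tilde a$, and it is independent of the returns given $\omega$. By A3, A4, and Lemma 3,

$$\mathbb E\|v_\Theta-\omega\|_G^2\le B(8\epsilon B+8/T^2)\le C\epsilon .$$

The law of $\sigma$ is at most $B$ times the uniform law, so the law of $\Theta$ is at most $2BT|\mathcal C|\,\pi$. Hence

$$\mathrm{KL}(P_\Theta\|\pi)\le\log(2BT|\mathcal C|)\le C\epsilon T.$$

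For any distribution $\rho$ and function $\phi$, Jensen's inequality gives $\log\sum_\theta\pi(\theta)e^{\phi(\theta)}\ge\sum_\theta\rho(\theta)\phi(\theta)-\mathrm{KL}(\rho\|\pi)$. Take $\rho$ to be the law of $\Theta$ given $R_T$, and take expectations:

$$\mathbb E\log W_{m+n}\ge\eta\sum_{t=m+1}^{m+n}\mathbb E\log f(v_\Theta,s_\Theta;r_t)-I(\Theta;R_T)-\mathrm{KL}(P_\Theta\|\pi).$$

Here $I(\Theta;R_T)\le I_T\le\frac T2\log(1+M)$. Applying (A.3) with $V=\mathbb R^N$ yields

$$n+\frac2\eta\,\mathbb E\log W_{m+n}\ge T\,\mathbb E\,\ell^\star-2I_T-C\epsilon T .$$

Now average (A.4) and the second bound in (A.5) over $\Pi$. Since $\sum_{t=0}^{T-1}\ell(V_{t-m})=\sum_{j=0}^{n-1}\ell(V_{m+j})$, we obtain

$$\sum_{t=0}^{T-1}\mathbb E\,u(\hat w_t)\ge T\,\mathbb E\,\ell^\star-2I_T-C\epsilon T .\tag{A.6}$$

**(2) An upper bound for SEP and the rival together.** Assume $I(\omega;Z)<\infty$, since otherwise (2) is trivial. Let $i_j=I(\omega;r_{j+1}\mid R_j,Z)$, which lies in $[0,\frac12\log(1+M)]$.

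Let $j_t$ index the first item $w_t^*\in\mathcal W_t$ that maximizes $\ell(\hat w_t,w)$. This index is a function of $(\omega,Z,\xi,R_t)$ with at most $NT$ values. Conditioning on it lowers a mutual information by at most $\log(NT)$. Apply Lemma 4 with $Y=(Z,\xi,R_t,j_t)$ and $R=(r_{t+1},\ldots,r_{t+m})$:

$$\mathbb E\,\ell(\hat w_t,w_t^*)\le\mathbb E\,\ell^\star-\frac2m\sum_{j=t}^{t+m-1}i_j+\frac{C\log(NT)}m .$$

Sum over $t=0,\ldots,T-1$. Each $i_j$ with $m-1\le j\le T-1$ appears $m$ times, and the earlier ones total at most $Cm$. Moreover,

$$\sum_{j=0}^{T-1}i_j=I(\omega;R_T\mid Z)\ge I_T-I(\omega;Z).$$

Therefore

$$\sum_{t=0}^{T-1}\mathbb E\max_{w\in\mathcal W_t}\ell(\hat w_t,w)\le T\,\mathbb E\,\ell^\star-2I_T+2I(\omega;Z)+C\epsilon T .\tag{A.7}$$

**(3) Conclusion.** Subtracting (A.6) from (A.7) proves (a).

For (b), use (A.6) with $u\le\ell$, and use (A.7) with no signal and the menu $\{0\}$.

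For (c), let the rival offer $w_t$ at dates $t,\ldots,t'-1$, and zero at other dates. Since $\Gamma\ge0$, part (a) gives

$$\sum_{j=t}^{t'-1}\mathbb E[\ell(w_t)-u(\hat w_j)]\le C\epsilon T .$$

For $j\le t'$ we have $\hat w_j\in V_{t'-m}$. By (A.4), it follows that $\mathbb E\,u(\hat w_j)\le\mathbb E\,\ell(V_{t'-m})\le\mathbb E\,u(\hat w_{t'})+C\epsilon$. Dividing by $t'-t$ proves (c). □

### A.3 Proof of Theorem 2

**(1) The oracle inequality.** If $\epsilon T<2$ or $|S|>m/16$, then $(|S|+\log T)/(\epsilon^3T)\ge1$. In that case (4) follows from (A.4) and $\ell(S)\le\log(1+M)$.

Otherwise put $n=T-2m$, so that $\eta n\ge(1-4\epsilon)T$. Consider the factor-model candidate with set $S$ and scale $\lceil TD_S\rceil/T$. Its prior probability is at least $1/\big(2T^2\binom N{|S|}\big)$. Keep only its term in $W_{m+n}$, and apply (A.3) and Lemma 1:

$$n+\frac2\eta\,\mathbb E\log W_{m+n}\ge n\,\ell(S)-\frac2\eta\log\binom N{|S|}-C\left(\frac{|S|}\epsilon+\log T\right).$$

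By the first bound in (A.5), the left side is at most $n\lambda_n+L\log(1+M)$, where $\lambda_n=\mathbb E\,\ell(V_{T-m})$. Dividing by $n$ and applying (A.4) proves (4).

**(2) The upper bound in (5).** Let $S$ be a set of $k$ factors containing the support of $\omega$. Take $M=\zeta$ and

$$\epsilon^4=\frac{k+\log T}{k\log(N/k)},$$

which tends to zero. Since $\log\binom Nk\le k\log(eN/k)$, inequality (4) bounds the expected shortfall by $(1+o(1))h$. The shortfall never exceeds $\log(1+\zeta)$.

**(3) The lower bound in (5).** Fix $\delta\in(0,1)$. In this part, set

$$m=\lceil\delta T\rceil,\qquad n=T+m,\qquad p=k-1,\qquad J=\left\lfloor\frac{N-1}p\right\rfloor,\qquad\Delta=\min\left\{\ell^\star,\frac{2p\log J}{(1+\delta)n}\right\}.$$

Take $G=I$. Among factors $2,\ldots,N$, form $p$ disjoint blocks of size $J$. Choose $j_i$ uniformly from block $i$, independently across blocks. With $e_j$ the coordinate vectors, put

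$$\omega_A=\alpha e_1+\beta\sum_{i\in A}e_{j_i},\qquad D_A=1-\alpha^2-|A|\beta^2,\qquad A\subset\{1,\ldots,p\}.$$

The true kernel is $\omega=\omega_{\{1,\ldots,p\}}$. Choose $\alpha$ and $\beta$ so that $D_\emptyset=e^{\Delta-\ell^\star}$ and $D_{\{1,\ldots,p\}}=e^{-\ell^\star}$. All these markets belong to $\mathcal M_k$. Also $D(\omega_A)=D_A$, and convexity gives $\log(D_\emptyset/D_A)\le|A|\Delta/p$.

Let $F_w=\prod_{t\le n}(dP_w/dQ)(r_t)$. Apply (A.1) with exponent $\delta$, $V=\mathbb Re_1$, $v=\omega_A$, and $s=D_A$. Here $c=q=D_A/D_\emptyset$ and $\tau^2=q-q^2$, so the bracket in (A.1) equals $1-\delta^2(1-q)\ge q^{\delta^2}$. Thus

$$\mathbb E\left[(F_{\omega_A}/F_{\omega_\emptyset})^\delta\right]\le q^{-n\delta(1+\delta)/2}\le J^{\delta|A|}.\tag{A.8}$$

Let $\bar F$ be the average of $F_w$ over the $J^p$ possible kernels $w$. Condition on $\omega$ and on the returns of its $k$ factors $1,j_1,\ldots,j_p$. The remaining returns are independent standard normals, as they are under $Q$.

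Suppose $w$ makes the same choice as $\omega$ in exactly the blocks in $A$. Then $P_w$ and $P_{\omega_A}$ have the same marginal on those $k$ factors, so the conditional mean of $F_w$ is $F_{\omega_A}$. At most a fraction $J^{-|A|}$ of the kernels are of this kind. We now use Jensen's inequality twice, the inequality $(\sum a_i)^\delta\le\sum a_i^\delta$, and (A.8):

$$
\begin{aligned}
\mathbb E\log\frac{\bar F}{F_{\omega_\emptyset}}&\le\mathbb E\log\sum_AJ^{-|A|}\frac{F_{\omega_A}}{F_{\omega_\emptyset}}\\
&\le\frac1\delta\log\sum_AJ^{-\delta|A|}\,\mathbb E\left[\left(\frac{F_{\omega_A}}{F_{\omega_\emptyset}}\right)^\delta\right]\le\frac{p\log2}\delta .
\end{aligned}
$$

Proposition 1(a) gives $\mathrm{KL}(P_\omega\|P_{\omega_\emptyset})=\Delta/2$. Hence

$$I_n=\mathbb E\log(F_\omega/\bar F)\ge n\Delta/2-k/\delta,$$

while $I_T\le T\Delta/2$ by (A.2). It follows that

$$I(\omega;r_{T+1},\ldots,r_{T+m}\mid R_T)\ge m\Delta/2-k/\delta .$$

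Apply Lemma 4, with $Y$ consisting of $R_T$ and any randomization used by the rule. For every rule $w_T$, the shortfall averaged over these markets satisfies

$$\ell^\star-\mathbb E\,\ell(w_T)\ge\Delta-\frac{2k}{\delta m}-\frac{C\log(2m)}m .$$

The last two terms are $o(h)$, and $\Delta=\min\{\ell^\star,(1+o(1))h/(1+\delta)^2\}$. Since $h$ is bounded and $\delta$ is arbitrary, (5) follows. □

### A.4 Proof of Proposition 2

Let $S$ be the support of $\omega$, and let $R_S$ be the $T\times k$ matrix of its returns. Since $k/T\to0$ and $G=I$, we have $\|R_S\|=(1+o_P(1))\sqrt T$. The other returns form a standard Gaussian matrix $\Xi$ of size $T\times(N-k)$. Also $T/k=2\log(N/k)/h$, so $\log(N/T)\sim\log(N/k)\to\infty$.

We first show that, with probability tending to one,

$$\min_{\|e\|=1}\|\Xi'e\|_\infty\ge\kappa,\qquad\text{where }\kappa=(1-o(1))\sqrt{2\log(N/k)} .\tag{A.9}$$

Let $|x|_*$ be the average of the $T$ largest absolute entries of $x$. This norm is $T^{-1/2}$-Lipschitz and is at most $\|x\|_\infty$. Fix $\delta\in(0,1/2)$ and a unit vector $e$. The number of entries of $\Xi'e$ above $\sqrt{2(1-\delta)\log(N/T)}$ is binomial, and its mean divided by $T$ diverges. As $\delta$ is arbitrary,

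$$\Lambda\equiv\mathbb E|\Xi'e|_*\ge(1-o(1))\sqrt{2\log(N/k)} .$$

Take a $\delta$-net of the unit sphere with at most $(3/\delta)^T$ points. By Gaussian concentration, with probability tending to one, $|\Xi'e|_*$ is within a constant $C_\delta$ of $\Lambda$ at every point of the net. On the whole sphere it is then at most $(\Lambda+C_\delta)/(1-\delta)$, and hence at least $\Lambda-C_\delta-\delta(\Lambda+C_\delta)/(1-\delta)$. This proves (A.9).

By duality, (A.9) implies that each $x\in\mathbb R^T$ equals $\Xi c$ for some $c$ with $\|c\|_1\le\|x\|/\kappa$. A portfolio $w$ on the LASSO path has the smallest $\ell_1$-norm among portfolios with the same in-sample returns. Replacing its part $w_S$ by such a replication of $R_Sw_S$ cannot lower that norm. Hence, simultaneously for all such $w$,

$$\|w_S\|_1\le\|R_Sw_S\|/\kappa\le(1+o_P(1))\sqrt{k/h}\,\|w_S\|_2 .$$

Since $G=I$ and $\mu=\omega$, every nonzero $w$ on the path satisfies

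$$\frac{\mathrm{SR}(w)^2}{1+\mathrm{SR}(w)^2}=\frac{(w'\omega)^2}{\|w\|_2^2}\le\frac\zeta{1+\zeta}\cdot\frac{\|w_S\|_1^2}{k\|w\|_2^2}\le\frac\zeta{1+\zeta}\cdot\frac{1+o_P(1)}{h_0}.$$

With probability tending to one the right side is below $1/h_0$, which gives $\mathrm{SR}(w)^2<1/(h_0-1)$. □
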